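# A summability threshold for the smoothing parameter in one-step and two-step smoothing Levenberg-Marquardt methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We ask how fast the smoothing parameter $\varepsilon_k$ may decrease when a smoothing Levenberg-Marquardt method makes one line search per parameter value. Consider the Chen-Harker-Kanzow-Smale smoothing, a fixed positive damping parameter, Armijo backtracking and a nonincreasing sequence $\varepsilon_k\to0$. The one-step method and the safeguarded two-step method each solve every linear complementarity problem with a P-matrix, from every starting point, if and only if $\sum\varepsilon_k=\infty$. In the summable case they fail on an open set of starting points. For the two-step direction with small or zero damping, we give a problem in 12 variables on which no monotone line search prevents this failure. For the undamped one-step direction, suitable monotone step lengths exist from almost every starting point, however fast $\varepsilon_k$ tends to zero.

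**KEYWORDS:** complementarity problem, smoothing Levenberg-Marquardt method, two-step iterations, smoothing parameter, line search

**MSC2020:** 90C33, 65K05

## INTRODUCTION

Given a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point with
$$x\geqslant0,\qquad F(x)\geqslant0,\qquad x^{\mathrm T}F(x)=0,$$
that is, for a zero of $H(x)=\min\{x,F(x)\}$. When $F(x)=Mx+q$, it is a linear complementarity problem (LCP). A smoothing Levenberg-Marquardt (LM) method replaces $H$ by a smooth map $H_{\varepsilon_k}$, takes a damped LM step, and reduces $\varepsilon_k$.

Classical smoothing methods tie this reduction to the progress of the iteration [5–7]. Song and Gao [1], building on the one-step methods [2, 3] and on Fan's two-step method [4], proceed differently. They add a second LM step with the same Jacobian, and they impose $\varepsilon_{k+1}\leqslant m\vareps_k$ with $m<1$ at every iteration, successful or not. This raises the question of this paper: *which sequences $\varepsilon_k$ can such a method tolerate, and does the second step change the answer?*

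Sufficient conditions are known for related methods. Variable smoothing methods for composite minimization use nonsummable parameters, with prescribed steps [8] or with backtracking [9]. If the steps are prescribed to be of order $\varepsilon_k$, nonsummability is obviously needed. A line search that starts from the unit step has no such built-in restriction.

The negative results that we know concern unsmoothed iterations. They include the zigzagging of gradient methods at a kink [10, 11] and the cycling of the Newton-min method [12]. They do not settle the question, because smoothing gives the kink a floor along which a long step can be accepted. A counterexample has to keep the iterates off that floor while $\varepsilon_k$ varies arbitrarily.

Theorem 1 shows that $\sum\varepsilon_k=\infty$ suffices, by an argument of the known type. Our main results are two converses.

* Theorem 2 covers both directions, every fixed positive damping parameter and all Armijo parameters. It refines the zigzag of [10, 11] by using the fact that the trial steps form a geometric progression.
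* Theorem 3 covers the two-step direction with small or zero damping and *every* monotone line search, including the exact one. Here the second step makes the iterates circle an intersection of kinks.

To our knowledge, necessity has not been proved before for a smoothing method with a line search. Theorem 3 also shows that the algorithm of [1] can converge to a nonstationary point.

## PRELIMINARIES

Put $g(x)=x-F(x)$ and
$$p_\varepsilon(t)=\tfrac12\big(t+\sqrt{t^2+\varepsilon^2}\big),\qquad \psi(u)=\frac{u}{\sqrt{1+u^2}}.$$
Scalar functions act on vectors componentwise. The Chen-Harker-Kanzow-Smale smoothing of $H=H_0$ and its merit function are
$$H_\varepsilon(x)=x-p_\varepsilon(g(x)),\qquad \Phi_\varepsilon=\tfrac12\|H_\varepsilon\|^2,$$
and we write $\Phi=\Phi_0$. For $\varepsilon>0$, the Jacobian of $H_\varepsilon$ is
$$J=I-\Theta g'(x),\qquad \Theta=\operatorname{diag}(\theta_i),\qquad \theta_i=\tfrac12\big(1+\psi(g_i(x)/\varepsilon)\big).$$
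With $\kappa=\sqrt n/2$, we have
$$\|H_\varepsilon(x)-H_{\varepsilon'}(x)\|\leqslant\kappa|\varepsilon-\varepsilon'|.\tag{1}$$

**Assumption 1** $F'$ is bounded and Lipschitz continuous on $\mathbb R^n$. There is $\mu$ such that $\|(I-\Theta g'(x))^{-1}\|\leqslant\mu$ for all $x$ and all diagonal $\Theta$ with entries in $[0,1]$.

Assumption 1 holds for every LCP with a P-matrix, that is, a matrix whose principal minors are positive. Indeed, $\det(I-\Theta(I-M))$ is affine in each $\theta_i$, and at each vertex of $[0,1]^n$ it equals $1$ or a principal minor of $M$.

**Lemma 1** *Under Assumption 1, $H$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$. Its zero $x^*$ is the only Clarke stationary point of $\Phi$.*

*Proof*: By Hadamard's theorem [13], a $C^1$ map of $\mathbb R^n$ whose inverse Jacobians are bounded by $\mu$ is bijective, with a $\mu$-Lipschitz inverse. Apply this to $H_\varepsilon$ and let $\varepsilon\to0$, using (1). Finally, every Clarke subgradient of $\Phi$ at $x$ has the form $(I-\Theta g'(x))^{\mathrm T}H(x)$. □

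## ALGORITHM AND ITS GLOBAL CONVERGENCE

Throughout, $\{\varepsilon_k\}$ is positive and nonincreasing.

**Algorithm 1**

Step 0: Choose $x_0\in\mathbb R^n$ and $s,\sigma\in(0,1)$. Set $k=0$.

Step 1: Let $J_k$ be the Jacobian of $H_{\varepsilon_k}$ at $x_k$, and let $\lambda_k\geqslant0$. Solve
$$\begin{aligned}(J_k^{\mathrm T}J_k+\lambda_kI)d_{k1}&=-J_k^{\mathrm T}H_{\varepsilon_k}(x_k),\\ (J_k^{\mathrm T}J_k+\lambda_kI)d_{k2}&=-J_k^{\mathrm T}H_{\varepsilon_k}(x_k+d_{k1}).\end{aligned}\tag{2}$$

Step 2: Put $G_k=\nabla\Phi_{\varepsilon_k}(x_k)$. In the *one-step variant*, set $d_k=d_{k1}$. In the *two-step variant*, set $d_k=d_{k1}+d_{k2}$ if $G_k^{\mathrm T}(d_{k1}+d_{k2})\leqslant\frac12G_k^{\mathrm T}d_{k1}$, and $d_k=d_{k1}$ otherwise.

Step 3: Let $t_k$ be the largest $t\in\{1,s,s^2,\dots\}$ with
$$\Phi_{\varepsilon_k}(x_k+td_k)-\Phi_{\varepsilon_k}(x_k)\leqslant\sigma tG_k^{\mathrm T}d_k.\tag{3}$$
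Set $x_{k+1}=x_k+t_kd_k$, increase $k$ by one, and return to Step 1.

**Remark 1** The test in Step 2 guarantees descent. In our counterexamples it is always passed, so they also apply to the unguarded direction $d_{k1}+d_{k2}$ of [1].

**Remark 2** For an LCP, multiplying $q$, $x_0$ and all $\varepsilon_k$ by $\vartheta>0$, with the $\lambda_k$ unchanged, multiplies all iterates by $\vartheta$.

**Theorem 1** *Let Assumption 1 hold and let $\{\lambda_k\}$ be bounded. Put $r_k=\|H_{\varepsilon_k}(x_k)\|$. For either variant there is $c>0$ such that*
$$r_{k+1}+\kappa\varepsilon_{k+1}\leqslant r_k+\kappa\varepsilon_k-c\min\{r_k,\varepsilon_k\}.\tag{4}$$
*If $\varepsilon_k\to0$ and $\sum\varepsilon_k=\infty$, then $x_k\to x^*$.*

*Proof*: If $r_k=0$, then $d_k=0$ and (4) follows from (1). Let $r_k>0$. The singular values of $J_k$ are at least $1/\mu$, and $H_\varepsilon$ is Lipschitz uniformly in $\varepsilon$. Hence $\|d_k\|\leqslant Cr_k$ and $-G_k^{\mathrm T}d_k\geqslant c_1r_k^2$.

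The Jacobian of $H_{\varepsilon_k}$ has Lipschitz constant at most $C/\varepsilon_k$, so
$$\Phi_{\varepsilon_k}(x_k+td_k)-\Phi_{\varepsilon_k}(x_k)\leqslant tG_k^{\mathrm T}d_k+Ct^2r_k^2(1+r_k/\varepsilon_k).$$
Therefore $t_k\geqslant c_2\min\{1,\varepsilon_k/r_k\}$. By (3), $\|H_{\varepsilon_k}(x_{k+1})\|\leqslant(1-\sigma c_1t_k)r_k$. Together with (1), this gives (4).

Now let $\varepsilon_k\to0$. If $r_k+\kappa\varepsilon_k$ had a positive limit, the minimum in (4) would eventually be $\varepsilon_k$, which forces $\sum\varepsilon_k<\infty$. Thus $H(x_k)\to0$, and Lemma 1 applies. □

## STALLING UNDER ARMIJO BACKTRACKING

**Theorem 2** *Let $\lambda>0$ and $s,\sigma\in(0,1)$. There exist an LCP with a triangular $6\times6$ P-matrix, a nonempty open set $\mathcal U$ and $c>0$ with the following property. If $x_0\in\mathcal U$ and $|\lambda_k-\lambda|\leqslant c$ for all $k$, then both variants of Algorithm 1 satisfy*
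$$\|H(x_k)\|\geqslant\tfrac12\|H(x_0)\|>0\quad\text{whenever}\quad\varepsilon_0+\dots+\varepsilon_{k-1}\leqslant c.\tag{5}$$
*If $\sum_{k=0}^\infty\varepsilon_k\leqslant c$, then $\{x_k\}$ converges to a point that is not a solution.*

*Proof*: (i) *A scalar valley.* Fix $\zeta$ and $\rho$ with
$$\max\{0,1-2s\}<\zeta<\frac{1-s}{1+s},\qquad\frac2{1-\zeta}<\rho<1+\frac1s.$$
Both intervals are nonempty. Put
$$\gamma=\sqrt{\frac{\zeta+\sigma}{1-\sigma}},\qquad\chi(v)=\frac{\zeta+\sigma}v-\sigma v.$$
On $(0,1]$ the function $\chi$ decreases from $\infty$ to $\zeta$. Choose $\beta_1\in(0,1)$ with $\chi(\beta_1)=1-s/2$, let $\beta_2=1-\beta_1$, and define
$$b(u)=\beta_1\sqrt{u^2+\nu_1^2}+\beta_2\sqrt{u^2+\nu_2^2}.$$
We claim that $\nu_1,\nu_2,\eta>0$ can be chosen so that
$$\max\Big\{0,1-\frac{2su}{u+1}\Big\}+\eta\leqslant\chi(b'(u))\leqslant1-\eta\qquad(u\geqslant1).\tag{6}$$

Take $L\geqslant1$ with $1-2sL/(L+1)<\zeta$. For $u\geqslant L$, the left inequality follows from $\chi\geqslant\zeta$. On $[1,L]$ the maximum is at most $1-s$, whereas $\chi(b'(u))\to1-s/2$ uniformly as $\nu_1\to0$ and $\nu_2\to\infty$. The right inequality then holds at $u=1$, and hence for all $u\geqslant1$ by monotonicity. This proves (6).

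(ii) *The problem.* Write $x=(y,z,a_1,a_2,w_1,w_2)$ and $h_i=2\beta_i\nu_i$. For small $\beta,\delta>0$, let
$$\begin{aligned}F_y&=\delta y-(1-\beta),&F_z&=\delta z-\gamma,\\ F_{a_i}&=a_i-\delta y/\nu_i,&F_{w_i}&=w_i-1-\delta^{-2}(a_i+h_i).\end{aligned}$$
The matrix is lower triangular with positive diagonal. At $\bar x=(0,0,-h_1,-h_2,1,1)$, we have
$$\bar H:=H(\bar x)=-(1-\beta,\gamma,h_1,h_2,0,0).$$

We shall fix $\beta$, then a large number $U$, then $\delta$, then a small ball $\mathcal B$ about $\bar x$, and finally $c$. Constants in $O(\cdot)$ are independent of these choices. Constants denoted by $C$ are independent of $\mathcal B$ and $c$. We may assume that $\lambda_k=\lambda+O(\delta^2)$, and that $H_\varepsilon=\bar H+O(\delta^2)$ on $\mathcal B$ for $\varepsilon\leqslant c$.

In the rows $y,z,w_i$, the function $g$ is bounded below by a positive constant at all points used below. As $\varepsilon\to0$, these rows of $H_\varepsilon$ and their gradients converge uniformly to those of $F$. Since $c$ is chosen after $\delta$, the discrepancy is absorbed in the error terms, and we omit it.

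(iii) *The direction.* Let $x_k\in\mathcal B$, $\varepsilon=\varepsilon_k$, $Y=\delta y$ and $u=Y/\varepsilon$. The weights in the rows $a_i$ are $\theta_i=(1+\psi(u/\nu_i))/2$, so $\sum_i\theta_ih_i/\nu_i=1+b'(u)$.

Let $e=\bar H+O(\delta^2)$, let $d$ solve $(J^{\mathrm T}J+\lambda_kI)d=-J^{\mathrm T}e$, and put $R=Jd+e$. Then $\|R\|^2+\lambda_k\|d\|^2\leqslant\|e\|^2$, and the equation $J^{\mathrm T}R+\lambda_kd=0$ reads
$$\begin{aligned}\lambda_kd_y&=-\delta\Big(R_y-\sum_i\theta_iR_{a_i}/\nu_i\Big),&\lambda_kd_z&=-\delta R_z,\\ R_{w_i}&=\delta^2(R_{a_i}+\lambda_kd_{a_i}),&\lambda_kd_{w_i}&=-R_{w_i}.\end{aligned}$$
Hence $d_y,d_z=O(\delta)$ and $R_{w_i},d_{w_i}=O(\delta^2)$. Also $d_{a_i}=\delta^2(d_{w_i}+e_{w_i}-R_{w_i})=O(\delta^4)$. It follows that $R=\bar H+O(\delta^2)$, and so
$$d_y=-\frac\delta\lambda\big(b'(u)+\beta+O(\delta^2)\big),\qquad d_z=\frac\delta\lambda\big(\gamma+O(\delta^2)\big),\tag{7}$$
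$$G_k^{\mathrm T}d=-\frac{\delta^2}\lambda\big((b'(u)+\beta)^2+\gamma^2+O(\delta^2)\big)<0.$$
Moreover, $H_\varepsilon(x_k+td)-H_\varepsilon(x_k)=O(\delta^2t)$ for $0\leqslant t\leqslant1$.

These estimates therefore apply first to $d_{k1}$ and then to $d_{k2}$. In particular, the test in Step 2 is passed.

(iv) *The line search.* Let $\ell\in\{1,2\}$ be the number of steps in the variant, and put $\tau=\ell\delta^2t/\lambda$. Suppose that $|u|\geqslant1$. By (7), the trial step moves $Y$ in the direction of zero by
$$\Delta=\tau v,\qquad v=b'(|u|)+\beta\operatorname{sign}Y+O(\delta^2).\tag{8}$$
Put $B(Y)=\varepsilon b(Y/\varepsilon)$, and note that $\sum_ih_ip_\varepsilon(Y/\nu_i)=Y+B(Y)$. Then
$$\begin{aligned}\Phi_\varepsilon(x_k+td_k)-\Phi_\varepsilon(x_k)&=\bar H^{\mathrm T}\big(H_\varepsilon(x_k+td_k)-H_\varepsilon(x_k)\big)+O(\delta^4t)\\&=B(|Y|-\Delta)-B(|Y|)-\tau\gamma^2+O(\beta+\delta^2)\tau.\end{aligned}$$
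After division by $\Delta$, condition (3) becomes
$$Q:=\frac{B(|Y|-\Delta)-B(|Y|)}\Delta\leqslant\chi(b'(|u|))+O(\beta+\delta^2).$$
The function $B$ is even, convex and 1-Lipschitz, with $|Y|\leqslant B(Y)\leqslant|Y|+b(0)\varepsilon$. Thus
$$1-\frac{2|Y|+b(0)\varepsilon}\Delta\leqslant Q\leqslant\max\Big\{0,1-\frac{2|Y|}\Delta\Big\}.$$
Use (6), and note that $\chi(b'(u))\to\zeta$ as $u\to\infty$. For small $\beta,\delta$ and large $U$ we obtain:

* (a) every trial step with $\Delta\leqslant(|Y|+\varepsilon)/s$ satisfies (3);
* (b) every trial step satisfying (3) has $\Delta\leqslant C|Y|$;
* (c) if $|u|\geqslant U$, every such step has $\Delta\leqslant\rho|Y|$.

When $\mathcal B$ is small, (b) shows that $t=1$ is rejected. So $t_k/s$ was tried and rejected, and (a) gives $\Delta_k>|Y_k|+\varepsilon_k$. Consequently $Y_{k+1}$ and $Y_k$ have opposite signs, and
$$\varepsilon_{k+1}\leqslant|Y_{k+1}|=\Delta_k-|Y_k|\leqslant C|Y_k|.\tag{9}$$
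The condition $|u|\geqslant1$ is therefore preserved, however much $\varepsilon$ is reduced.

(v) *Contraction.* Let $Y_k>0$, and suppose first that $|u_k|,|u_{k+1}|\geqslant U$. For $U$ large and $\delta$ small in terms of $\beta$, (8) yields
$$1-3\beta\leqslant v_{k+1}/v_k\leqslant1-\beta.$$
Applying (c) twice gives $\Delta_{k+1}\leqslant\rho(\Delta_k-Y_k)\leqslant(\rho-1)\Delta_k$.

If $t_{k+1}>t_k$, then $t_{k+1}\geqslant t_k/s$, and so $\Delta_{k+1}\geqslant(1-3\beta)\Delta_k/s$. This is impossible for small $\beta$, because $\rho-1<1/s$. Hence $t_{k+1}\leqslant t_k$, and
$$Y_{k+2}=\Delta_{k+1}-|Y_{k+1}|\leqslant(1-\beta)(Y_k+|Y_{k+1}|)-|Y_{k+1}|\leqslant(1-\beta)Y_k.$$
If instead $|u_k|<U$ or $|u_{k+1}|<U$, then (9) gives $Y_{k+2}\leqslant C\varepsilon_k$. In all cases,
$$Y_{k+2}\leqslant(1-\beta)Y_k+C\varepsilon_k.\tag{10}$$

Let $\mathcal U=\{x:\|x-\bar x\|<2c/\delta,\ \delta y>c\}$. Suppose that $x_0\in\mathcal U$, that $x_0,\dots,x_k\in\mathcal B$, and that $\varepsilon_0+\dots+\varepsilon_k\leqslant c$. Then $u_0\geqslant1$, and (b), (9) and (10) give
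$$\sum_{j\leqslant k}\|x_{j+1}-x_j\|\leqslant C\sum_{j\leqslant k}|Y_j|\leqslant C\Big(Y_0+\sum_{j\leqslant k}\varepsilon_j\Big)\leqslant Cc.$$
For small $c$, this places $x_{k+1}$ in $\mathcal B$ and closes the induction. We may take $\mathcal B$ so small that $\|H\|$ varies on it by a factor less than two. Both assertions follow. □

**Corollary 1** *Fix $\lambda_k\equiv\lambda>0$, $s,\sigma\in(0,1)$ and a nonincreasing positive sequence $\varepsilon_k\to0$. Either variant of Algorithm 1 converges to the solution of every P-matrix LCP from every starting point if and only if $\sum\varepsilon_k=\infty$.*

*Proof*: Sufficiency is Theorem 1. If the sum is finite, scale the problem of Theorem 2 as in Remark 2, with $\vartheta c\geqslant\sum\varepsilon_k$. □

**Remark 3** The estimates (4) and (5) match in order. By (4), some iterate has $r_k\leqslant\varepsilon_k$ once the partial sums exceed a multiple of $r_0+\kappa\varepsilon_0$. By (5) and scaling, partial sums proportional to $\|H(x_0)\|$ can be needed merely to halve the residual. For $\varepsilon_k=\varepsilon_0/(k+1)$, this takes a number of iterations exponential in $\|H(x_0)\|/\varepsilon_0$.

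## STALLING OF THE TWO-STEP DIRECTION UNDER EVERY MONOTONE LINE SEARCH

The preceding proof depends on backtracking. We now allow arbitrary step lengths, subject only to
$$t_k\geqslant0,\qquad\Phi_{\varepsilon_k}(x_k+t_kd_k)\leqslant\Phi_{\varepsilon_k}(x_k).\tag{11}$$

**Theorem 3** *There exist an LCP with a $12\times12$ P-matrix, a nonempty open set $\mathcal U$ and $c>0$ with the following property. Let $x_0\in\mathcal U$, $\lambda_k\in[0,c]$ and $d_k=d_{k1}+d_{k2}$. Let $x_{k+1}=x_k+t_kd_k$ with any step lengths satisfying (11). Then (5) holds. If $\sum_{k=0}^\infty\varepsilon_k\leqslant c$, then $\{x_k\}$ converges to a point that is not a solution, although every $d_k$ is a descent direction and passes the test in Step 2.*

*Proof*: (i) *The problem.* Write $x=(y,a,z)$ with $y=(y_1,y_2)$, $a=(a_0,\dots,a_4)$ and $z=(z_0,\dots,z_4)$. Let $L=10^4$, let $\mathbf 1$ denote a vector of ones, and let $S$ be the rotation $S(v_1,v_2)=(-v_2,v_1)$. Define $F=x-g$ by
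$$g_y=\mathbf 1+Az,\qquad g_a=(-1,\ y_1,\ y_2,\ y_1/L,\ y_2/L),\qquad g_z=a+\tfrac12\mathbf 1.$$
The matrix $A\in\mathbb R^{2\times5}$ has the columns
$$A_j=(2000S+\tfrac12I)e_j,\qquad A_{j+2}=-120Le_j\qquad(j=1,2),$$
and its column $A_0$ is chosen in (ii).

A principal minor of $M$ equals $\det(I-\Theta g')$ for a diagonal $\Theta$ with entries $0$ or $1$. The block of the variables $a,z$ is unit triangular. Eliminating it leaves $\det(I-\Theta_yT)$, where the $j$th column of the $2\times2$ matrix $T$ is $\alpha_jA_j+\alpha_j'A_{j+2}/L$ with $\alpha_j,\alpha_j'\in\{0,1\}$. Since $T_{jj}\leqslant\frac12$ and $T_{12}T_{21}\leqslant0$, the minor is at least $\frac14$. Thus $M$ is a P-matrix.

Let $\bar x=(0,-\mathbf 1,0)$. Then $\bar H=H(\bar x)=(-\mathbf 1,-\mathbf 1,0)$ and $\|\bar H\|^2=7$.

(ii) *The direction.* Put $u=y/\varepsilon$. The weights in the rows $a_1,\dots,a_4$ are
$$\theta_j=\tfrac12(1+\psi(u_j)),\qquad\theta_{j+2}=\tfrac12(1+\psi(u_j/L)).$$
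Let $x\to\bar x$, $\varepsilon\to0$ and $\lambda\to0$. The weights tend to $1$ in the rows $y$ and to $0$ in the rows $z$. The inverse Jacobians are uniformly bounded, so the following computations hold up to errors $o(1)$, uniformly in $u$.

The first step leads to the point
$$y=\mathbf 1,\qquad a=\hat a:=(0,\theta_1,\theta_2,\theta_3/L,\theta_4/L),\qquad z=0.$$
At that point,
$$H_y=0,\qquad H_a=\hat a-(0,1,1,1/L,1/L),\qquad H_z=-\hat a-\tfrac12\mathbf 1.$$
The second step therefore has $z$-component $\hat a+\frac12\mathbf 1$. The $y$-component of the sum $d$ of the two steps is $w=\mathbf 1+A(\hat a+\frac12\mathbf 1)$. Choose $A_0$ so that this expression vanishes at $u=0$. For $x$ in a small ball $\mathcal B$ about $\bar x$, and for small $c$, we obtain
$$w=1000S\psi(u)+\tfrac14\psi(u)-60\psi(u/L)+e,\qquad\|e\|\leqslant0.01.\tag{12}$$
In particular, $\|w-1000S\psi(u)\|\leqslant86$.

The slope of $\Phi_\varepsilon$ along the first step is $-7+o(1)$. Along the second step it lies within $o(1)$ of $[-4,0]$. Hence the test in Step 2 is passed, and we may assume that
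$$-11.5\leqslant\nabla\Phi_\varepsilon(x)^{\mathrm T}d\leqslant-6.\tag{13}$$

(iii) *The consequence of (11).* For all $t\geqslant0$, convexity of $p_\varepsilon$ gives
$$H_\varepsilon(x+td)=H_\varepsilon(x)+tJd-E(t),\qquad0\leqslant E_i(t)\leqslant t|(g'd)_i|.$$
So (11) implies $t\nabla\Phi_\varepsilon(x)^{\mathrm T}d-H_\varepsilon(x)^{\mathrm T}E(t)\leqslant0$. Now $H_\varepsilon(x)=\bar H+o(1)$, $\bar H\leqslant0$, and $d$ is bounded. By (13), we conclude that $E_{a_1}(t)+E_{a_2}(t)\leqslant12t$.

Define
$$P(u)=\sqrt{1+u_1^2}+\sqrt{1+u_2^2},\qquad B_\varepsilon(y)=\varepsilon P(y/\varepsilon).$$
Then $\nabla B_\varepsilon(y)=\psi(u)$, and the last estimate reads
$$B_\varepsilon(y+tw)-B_\varepsilon(y)-t\psi(u)^{\mathrm T}w\leqslant24t.\tag{14}$$

(iv) *The region $P(u)\geqslant3$ is invariant.* In this region $\|u\|_\infty>1$, so $\|\psi(u)\|^2\geqslant\frac12$. Outside it $\|u\|<\sqrt3$, since $P(u)\geqslant1+\sqrt{1+\|u\|^2}$.

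If $P(u)\geqslant3$ and $\|u\|\leqslant6$, then (12) gives
$$\psi(u)^{\mathrm T}w\geqslant\tfrac18-\sqrt2\,(360/L+0.01)>0.$$
By convexity, $P$ does not decrease along the ray from $u$ in the direction $w$.

If $\|u\|\geqslant6$, then $u^{\mathrm T}\psi(u)\geqslant\|u\|_\infty\psi(\|u\|_\infty)\geqslant0.68\|u\|$. The distance from the origin to the line $u+\mathbb Rw$ is
$$\frac{|(Su)^{\mathrm T}w|}{\|w\|}\geqslant\frac{680-86}{1501}\|u\|>2.$$
So the whole line lies in the region.

Finally, reducing $\varepsilon$ does not decrease $P(y/\varepsilon)$.

(v) *The total step length.* Let $P(u)\geqslant3$.

If $\|u\|_\infty\geqslant L$, then $\psi(u)^{\mathrm T}\psi(u/L)\geqslant\frac12$, so $\psi(u)^{\mathrm T}w\leqslant-29$. By (14),
$$t+B_\varepsilon(y+tw)\leqslant B_\varepsilon(y).$$

If $\|u\|_\infty\leqslant L$, we use $\psi(u)^{\mathrm T}w\leqslant1$ and $\|w\|\geqslant1000/\sqrt2-86>600$. Since $B_\varepsilon(y+tw)\geqslant t\|w\|-B_\varepsilon(y)$, (14) gives $t\leqslant B_\varepsilon(y)\leqslant2(L+1)\varepsilon$. It also gives $B_\varepsilon(y+tw)\leqslant B_\varepsilon(y)+25t$.

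The function $B_\varepsilon$ is nondecreasing in $\varepsilon$. Writing $y^k$ for the $y$-part of $x_k$, we have in both cases
$$t_k+B_{\varepsilon_{k+1}}(y^{k+1})\leqslant B_{\varepsilon_k}(y^k)+52(L+1)\varepsilon_k.\tag{15}$$

Take $\mathcal U=\{x:\|x-\bar x\|<3c,\ \|y\|>2c\}$. If $x_0\in\mathcal U$ and $\varepsilon_0\leqslant c$, then $P(y^0/\varepsilon_0)\geqslant3$. As long as the iterates stay in $\mathcal B$ and $\sum_{j\leqslant k}\varepsilon_j\leqslant c$, summing (15) gives
$$\sum_{j\leqslant k}\|x_{j+1}-x_j\|\leqslant C\sum_{j\leqslant k}t_j\leqslant Cc.$$
For small $c$ the induction closes, and the conclusions follow as in Theorem 2. □

**Corollary 2** *Fix any admissible parameters in the algorithm of [1], with the stopping tolerance set to zero. There are a P-matrix LCP and a nonempty open set of starting points from which that algorithm converges to a point that is not Clarke stationary for $\Phi$.*

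*Proof*: Scale the problem of Theorem 3 by a small $\vartheta$. In the scaled ball we have $\|H\|\leqslant3\vartheta$. There the algorithm takes $\lambda_k=\|H(x_k)\|^{\delta_k}$ with $\delta_k\in(1,2]$, so $\lambda_k\leqslant3\vartheta\leqslant c$. It takes $\varepsilon_0=O(\vartheta^2)$ and $\varepsilon_{k+1}\leqslant m\varepsilon_k$, so $\sum\varepsilon_k\leqslant c\vartheta$.

Its line search asks for a decrease $\sigma_kt\|d_k\|^2$ with $\sigma_k\leqslant\lambda_k/4$, which is $O(\vartheta^3)t$. By (13), the slope is at most $-6\vartheta^2$. The search therefore terminates, and its result satisfies (11). The induction in Theorem 3 applies, and Lemma 1 finishes the proof. □

**Remark 4** Theorem 1 of [1] asserts that all accumulation points are Clarke stationary. By Corollary 2, it is false without Assumption 3 of that paper, which postulates that some accumulation point is already a solution.

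The second step is responsible for the failure in Theorem 3. We show this with the classical device of stepping just past the next kink, which goes back to Katzenelson [14] and Harker and Pang [15].

**Proposition 1** *Consider a P-matrix LCP, $\lambda_k=0$, $d_k=d_{k1}$ and any sequence $\varepsilon_k\to0$. For almost every $x_0$, there are step lengths $t_k\in[0,1]$ satisfying (11) for which $x_k\to x^*$.*

*Proof*: By Lemma 1, $H$ maps the cells cut out by the hyperplanes $g_i=0$ onto a polyhedral subdivision of $\mathbb R^n$. Call $x$ regular if $H(x)$ is interior to a cell and the segment $[H(x),0)$ meets cell boundaries only by crossing relative interiors of facets transversally. Regular points form an open set of full measure, on which the number of crossings is locally constant.

For $\varepsilon=0$, $H$ maps the Newton ray from a regular point onto this segment, up to the first crossing. A step that ends just beyond the crossing strictly decreases $\Phi$ and reaches a regular point with one crossing fewer. This persists for small $\varepsilon>0$. If there is no crossing, the unit step ends at a point that tends to $x^*$ as $\varepsilon\to0$. By taking $t_k=0$ until $\varepsilon_k$ is small enough for the next step, we reach any given neighbourhood of $x^*$.

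Near $x^*$, the $i$th component of $H_\varepsilon(x)-J(x-x^*)$ is
$$\big[p_0(g_i(x^*))-\theta_ig_i(x^*)\big]-\big[p_\varepsilon(g_i(x))-\theta_ig_i(x)\big]=O(\varepsilon).$$
So a unit step lands within $O(\varepsilon)$ of $x^*$. Unless $x_k=x^*$, we wait until the unit step satisfies (11) and halves $\|x_k-x^*\|$, take it, and repeat. □

## CONCLUSION

For P-matrix LCPs, with fixed positive damping and Armijo backtracking, $\sum\varepsilon_k=\infty$ is the exact condition on a nonincreasing sequence $\varepsilon_k\to0$. The second LM step does not relax this condition. With small or zero damping, the second step makes it necessary under every monotone line search. An unconditional geometric reduction of $\varepsilon_k$ should therefore be replaced by a nonsummable sequence, or by a rule tied to progress as in [5–7].

Two cases are not settled here. One is the undamped one-step direction with Armijo backtracking. The other is the class of strongly monotone problems, since our examples are only shown to have P-matrices.

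## REFERENCES

1. Song LS, Gao Y (2023) A two-step smoothing Levenberg-Marquardt method for nonlinear complementarity problems. *ScienceAsia* **49**, 670–677.
2. Yu HD, Pu DG (2011) Smoothing Levenberg-Marquardt method for general nonlinear complementarity problems under local error bound. *Appl Math Model* **35**, 1337–1348.
3. Song LS, Gao Y (2018) A smoothing Levenberg-Marquardt method for nonlinear complementarity problems. *Numer Algor* **79**, 1305–1321.
4. Fan JY (2012) The modified Levenberg-Marquardt method for nonlinear equations with cubic convergence. *Math Comput* **81**, 447–466.
5. Chen X, Qi L, Sun D (1998) Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. *Math Comput* **67**, 519–540.
6. Kanzow C, Pieper H (1999) Jacobian smoothing methods for nonlinear complementarity problems. *SIAM J Optim* **9**, 342–373.
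7. Qi L, Sun D, Zhou G (2000) A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. *Math Program* **87**, 1–35.
8. Böhm A, Wright SJ (2021) Variable smoothing for weakly convex composite functions. *J Optim Theory Appl* **188**, 628–649.
9. Kume K, Yamada I (2024) A variable smoothing for nonconvexly constrained nonsmooth optimization with application to sparse spectral clustering. In: *Proc IEEE ICASSP 2024*.
10. Wolfe P (1975) A method of conjugate subgradients for minimizing nondifferentiable functions. *Math Program Study* **3**, 145–173.
11. Asl A, Overton ML (2020) Analysis of the gradient method with an Armijo-Wolfe line search on a class of non-smooth convex functions. *Optim Methods Softw* **35**, 223–242.
12. Ben Gharbia I, Gilbert JC (2012) Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math Program* **134**, 349–364.
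13. Ortega JM, Rheinboldt WC (1970) *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.
14. Katzenelson J (1965) An algorithm for solving nonlinear resistor networks. *Bell Syst Tech J* **44**, 1605–1620.
15. Harker PT, Pang JS (1990) A damped-Newton method for the linear complementarity problem. *Lect Appl Math* **26**, 265–284.
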